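\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\oW}{\overline{W}}

\title{Convergence of the Talagrand constant\\ in the central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Suppose that some convolution power of a probability measure $\mu$ on $\R^d$ satisfies Talagrand's quadratic transport inequality.
We show that the Talagrand constants of the standardized convolutions converge to the sub-Gaussian constant of $\mu$ at rate $O(1/n)$, and that this rate cannot be improved in general.
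Uniformly over all dimensions and all $\mu$ with Talagrand constant at most one, the exact rate is $(\log n)/n$.
In contrast with the Poincar\'e and log-Sobolev constants, the Talagrand constant need not be monotone along the central limit theorem.
\end{abstract}

\section{Introduction}

\subsection{Background}

Write $\cP(\R^d)$ for the Borel probability measures on $\R^d$, $W_2$ for the quadratic Wasserstein distance, and $D(\cdot\|\cdot)$ for relative entropy.

\begin{definition}
The \emph{Talagrand constant} $C_T(\mu)\in[0,\infty]$ of $\mu\in\cP(\R^d)$ is the least $C$ such that
\[
W_2^2(\rho,\mu)\le 2C\,D(\rho\|\mu)\qquad\text{for all }\rho\in\cP(\R^d).
\]
If $X\sim\mu$ is integrable, the \emph{sub-Gaussian constant} $\sigma^2(\mu)$ is the least $C$ such that
\[
\Lambda_\mu(\theta):=\log\EE e^{\theta\cdot(X-\EE X)}\le C|\theta|^2/2\qquad\text{for all }\theta\in\R^d.
\]
\end{definition}

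Talagrand \cite{Tal} proved that the standard Gaussian measure has $C_T=1$.
In general, $C_T$ lies between the Poincar\'e and log-Sobolev constants \cite{OV,BGL} and dominates $\sigma^2$ \cite{BG}:
\begin{equation}\label{eq:order}
\max\{C_P(\mu),\sigma^2(\mu)\}\le C_T(\mu)\le C_{LS}(\mu).
\end{equation}
Here all constants are normalized to equal $1$ for the standard Gaussian.
It can happen that $C_T$ is finite and $C_{LS}$ is not \cite{CG}.

Among these constants, $C_T$ is the one that exactly measures dimension-free Gaussian concentration.
By a theorem of Gozlan \cite{Goz}, it is the least $C$ for which
\begin{equation}\label{eq:conc}
\mu^{\otimes N}\Big(f\ge\int f\,d\mu^{\otimes N}+t\Big)\le e^{-t^2/(2C)}
\end{equation}
holds for all $N\ge1$, all $t\ge0$ and all $1$-Lipschitz $f$.
Its value is rarely known.
The constant $\sigma^2$ involves only linear functions, and is read off from the Laplace transform.

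Throughout, $\nu_n$ is the law of $n^{-1/2}(X_1+\dots+X_n)$, where the $X_i$ are independent with law $\mu$.
Courtade and Wang \cite{CW} proved that $C_{LS}$ is fractionally subadditive on convolutions, and deduced that $C_{LS}(\nu_n)$ is nonincreasing.
For isotropic $\mu$ with $C_{LS}(\mu)<\infty$, they conjectured that $C_{LS}(\nu_n)\to1$ and suggested the rate $O(1/n)$.
This would give \eqref{eq:conc} for $\nu_n$ with an asymptotically optimal constant.
We settle the three corresponding questions, on the limit, the rate and monotonicity, for the concentration constant $C_T$ itself.

\subsection{Main results}

Our main theorem identifies the limit and the rate under the weakest possible hypothesis.

\begin{theorem}\label{thm:main}
Let $\mu\in\cP(\R^d)$ and suppose that $C_T(\nu_k)<\infty$ for some $k\ge1$.
There is $K<\infty$ such that
\[
\sigma^2(\mu)\le C_T(\nu_n)\le\sigma^2(\mu)+\frac Kn\qquad\text{for all }n\ge k.
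\]
If $k=1$, then $K$ depends only on $d$, on $C_T(\mu)$, and on the least nonzero eigenvalue of the covariance matrix of $\mu$.
\end{theorem}

No density, smoothness or convexity is assumed.
An isotropic measure is called \emph{strictly sub-Gaussian} if $\sigma^2(\mu)=1$; see \cite{BCG} for examples.

\begin{corollary}\label{cor:iso}
Let $\mu$ be isotropic with $C_T(\mu)<\infty$, as is the case when $C_{LS}(\mu)<\infty$.
Then $C_T(\nu_n)\to1$ if and only if $\mu$ is strictly sub-Gaussian, and in that case $C_T(\nu_n)=1+O(1/n)$.
\end{corollary}

The convergence also holds uniformly in the dimension, and extends to unequal summands.
Let $H_n=1+\frac12+\dots+\frac1n$.

\begin{theorem}\label{thm:free}
Let $\mu,\mu_1,\dots,\mu_n\in\cP(\R^d)$ have finite Talagrand constants, and let $\nu=\mu_1*\dots*\mu_n$. Then
\begin{align}
\sqrt{C_T(\nu)}&\le\sigma(\nu)+\max_i\sqrt{C_T(\mu_i)},\label{eq:unequal}\\
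C_T(\nu_n)-\sigma^2(\mu)&\le\frac{H_n}{n}\big(C_T(\mu)-\sigma^2(\mu)\big).\label{eq:harmonic}
\end{align}
\end{theorem}

Both the rate in Theorem~\ref{thm:main} and the logarithm in \eqref{eq:harmonic} are sharp.

\begin{theorem}\label{thm:sharp}
\begin{enumerate}[(i)]
\item There is an isotropic, strictly sub-Gaussian $\mu\in\cP(\R^2)$ with $C_T(\mu)<\infty$ and $C_T(\nu_n)\ge1+\frac1{100n}$ for all $n$.
\item For every $n$ there are $d$ and $\mu\in\cP(\R^d)$ with $\sigma^2(\mu)=1$, $C_T(\mu)\le18$ and $C_T(\nu_n)\ge1+\frac{H_n}{2n}$.
\end{enumerate}
\end{theorem}

Finally, the limit need not be approached monotonically.

\begin{theorem}\label{thm:nonmono}
For every $n\ge2$ there is $\mu\in\cP(\R^2)$, with density bounded above and away from zero relative to a Gaussian measure, such that $C_T(\nu_{n+1})>C_T(\nu_n)$.
\end{theorem}

Thus fractional subadditivity fails for $C_T$, although it holds for both $C_P$ \cite{Cou} and $C_{LS}$ \cite{CW}.

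\subsection{Discussion and related work}

Since $\Lambda_{\nu_n}(\theta)=n\Lambda_\mu(\theta/\sqrt n)$, we have $\sigma^2(\nu_n)=\sigma^2(\mu)$.
Together with \eqref{eq:order}, this gives the lower bound in Theorem~\ref{thm:main}.
It also shows that the conjecture of \cite{CW} needs a further hypothesis.
An isotropic measure with a nonzero third moment, such as the standardized half-normal law, has $\sigma^2>1$.
Corollary~\ref{cor:iso} says that for $C_T$ the condition $\sigma^2>1$ is the only obstruction, and that the suggested rate holds in its absence.

We do not determine $\lim C_{LS}(\nu_n)$ here.
It can exceed $\sigma^2(\mu)$ (Remark~\ref{rem:gap}), so Theorem~\ref{thm:main} cannot be obtained by bounding $C_{LS}$.

For the Poincar\'e constant, convergence was proved by Johnson \cite{Joh} on the line under finite Fisher information, and by Courtade \cite{Cou} in all dimensions with a logarithmic rate.
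Exact limits of log-Sobolev constants are known for low-temperature Gibbs measures \cite{CS} and for mean-field systems \cite{DGR}.
For $C_T(\nu_n)$, the only general upper bounds that we know of in the literature are $C_T(\mu)$, which follows from tensorization, and $C_{LS}(\nu_n)$.

The proofs start from the sequential coupling of Marton \cite{Mar} and Talagrand \cite{Tal}.
Each displacement splits into its conditional mean, which is controlled by $\sigma^2$, and a martingale difference.
This gives Theorem~\ref{thm:free}.
Theorem~\ref{thm:sharp}(ii) shows that more is needed to remove the logarithm, which arises in the early steps of the coupling.
In those steps we transport the current summand \emph{together with all the summands not yet revealed}.
The exchangeability argument of Dembo, Kagan and Shepp \cite{DKS}, a linearized case of Shearer's inequality, then makes this transport close to a translation.

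The dimension enters only through Lemma~\ref{lem:defect}, which treats measures of large relative entropy.
We do not know whether $K$ can be taken independent of $d$ for isotropic $\mu$; the examples in Theorem~\ref{thm:sharp}(ii) are not isotropic.

Some other ingredients have precedents.
Lemma~\ref{lem:smooth} combines the duality construction of Stein kernels \cite{CFP} with Peyre's comparison of $W_2$ and $\dot H^{-1}$ \cite{Pey}; see \cite{CNW} for related asymptotics under Gaussian smoothing.
The example for Theorem~\ref{thm:nonmono} uses a parity effect like the one that makes $W_2$ non-monotone under convolution \cite{SST}, and a periodic perturbation of the Gaussian as in \cite{BCG}.
Lemma~\ref{lem:periodic} follows the remainder-term method of \cite{BK,CE}.

\section{Proofs}

Both $C_T$ and $\sigma^2$ are invariant under translation and scale quadratically under dilation.
We therefore center all summands, and use $C_T(\mu^{*n})=nC_T(\nu_n)$.
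Let $m(\alpha)$ denote the mean of a measure $\alpha$, and put $\Var Z=\EE|Z-\EE Z|^2$ for a random vector $Z$.
For measures with finite second moments,
\[
W_2^2(\alpha,\eta)=|m(\alpha)-m(\eta)|^2+\oW^2(\alpha,\eta),\qquad
\oW^2(\alpha,\eta):=\min_{X\sim\alpha,\,Y\sim\eta}\Var(X-Y).
\]
Optimal couplings can be selected measurably, and $W_2^2$ is jointly convex under mixtures \cite[Corollary 5.22 and Theorem 4.8]{Vil}.

If $\mu$ is centered and sub-Gaussian and $D(\alpha\|\mu)<\infty$, then $\alpha$ has a finite second moment, and the Gibbs variational principle gives
\begin{equation}\label{eq:gibbs}
\theta\cdot m(\alpha)\le\Lambda_\mu(\theta)+D(\alpha\|\mu),\qquad |m(\alpha)|^2\le2\sigma^2(\mu)D(\alpha\|\mu).
\end{equation}
We will often use the elementary inequality
\begin{equation}\label{eq:cs}
\frac{|x+y|^2}{a+b}\le\frac{|x|^2}{a}+\frac{|y|^2}{b},\qquad a,b>0.
\end{equation}
If $\rho$ has density $f$ with respect to $\nu=\mu_1*\dots*\mu_n$, its \emph{lift} is the measure $P$ with density $f(x_1+\dots+x_n)$ with respect to $Q=\mu_1\times\dots\times\mu_n$.
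Under $P$ the sum has law $\rho$, and $D(P\|Q)=D(\rho\|\nu)$.

\subsection{Dimension-free bounds}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $D(\rho\|\nu)<\infty$ and let $P$ be the lift of $\rho$.
Generate pairs $(X_i,Y_i)$ in order, as follows.
Let $\alpha_i$ be the conditional law under $P$ of the $i$th coordinate given $X_1,\dots,X_{i-1}$.
Given all earlier pairs, draw $(X_i,Y_i)$ from an optimal coupling of $\alpha_i$ and $\mu_i$.
Then $(X_i)\sim P$ and $(Y_i)\sim Q$.

Put $h_i=D(\alpha_i\|\mu_i)$ and $m_i=m(\alpha_i)$, and write $X_i-Y_i=m_i+\xi_i$.
The chain rule gives $\sum_i\EE h_i=D(\rho\|\nu)$.
The $\xi_i$ are martingale differences, and
\begin{equation}\label{eq:onecost}
\EE|m_i|^2+\EE|\xi_i|^2\le2C_T(\mu_i)\,\EE h_i.
\end{equation}
Hence $\EE|\sum_i\xi_i|^2\le2\max_iC_T(\mu_i)\,D(\rho\|\nu)$.
By \eqref{eq:gibbs}, $\theta\cdot\sum_im_i\le\Lambda_\nu(\theta)+\sum_ih_i$ for all $\theta$, so $|\sum_im_i|^2\le2\sigma^2(\nu)\sum_ih_i$.
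The triangle inequality in $L^2$ proves \eqref{eq:unequal}.

Now write $\sigma^2=\sigma^2(\mu)$ and $\delta=C_T(\mu)-\sigma^2$; we may assume $\sigma>0$.
We show by induction that $C_T(\mu^{*n})\le n\sigma^2+\delta H_n$, which is an equality for $n=1$.
Put $a=n\sigma^2+\delta H_n$ and $b=\sigma^2+\delta/(n+1)$.
Apply the construction above to the two factors $\mu^{*n}$ and $\mu$.
By orthogonality, \eqref{eq:cs}, \eqref{eq:gibbs} and \eqref{eq:onecost},
\begin{align*}
W_2^2(\rho,\mu^{*(n+1)})&\le\EE|X_1-Y_1+m_2|^2+\EE|\xi_2|^2\\
&\le\frac{a+b}{a}\EE|X_1-Y_1|^2+\frac ab\EE|m_2|^2+\big(\EE|m_2|^2+\EE|\xi_2|^2\big)\\
&\le2(a+b)\EE h_1+2\Big(\frac ab\sigma^2+C_T(\mu)\Big)\EE h_2.
\end{align*}
Since $a\ge nb$, we have $a+b-\frac ab\sigma^2\ge n(b-\sigma^2)+b=C_T(\mu)$.
Therefore $C_T(\mu^{*(n+1)})\le a+b$, which completes the induction.
\end{proof}

\subsection{The rate $1/n$}

In the next three lemmas $\mu$ is centered, $\sigma^2(\mu)=1$ and $\kappa:=C_T(\mu)\in[1,\infty)$.
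The first gives the sharp constant at the price of an additive error.

\begin{lemma}\label{lem:defect}
Suppose that the covariance matrix of $\mu$ is at least $\lambda I_d$, with $\lambda>0$.
There is $K_0=K_0(d,\lambda)$ such that, for all $r\ge1$ and all $\rho$,
\[
W_2^2(\rho,\mu^{*r})\le2rD(\rho\|\mu^{*r})+K_0r.
\]
\end{lemma}

\begin{proof}
After rescaling, the claim is $W_2^2(\rho,\nu_r)\le2D(\rho\|\nu_r)+K_0$.
Assume the entropy is finite, and let $X\sim\rho$ and $Y\sim\nu_r$.
For a unit vector $\theta$ we have $\EE(\theta\cdot Y)^2\ge\lambda$ and, since $\sigma^2(\nu_r)=1$, also $\EE(\theta\cdot Y)^4\le16$.
H\"older's inequality gives
\[
\inf_{t\in\R}\EE|\theta\cdot Y-t|\ge\tfrac12\EE|\theta\cdot Y|\ge\lambda^{3/2}/8=:c.
\]
Let $b$ be a vector of coordinatewise medians of $X$, and choose a coordinate with $\EE|X^i-b^i|\ge\EE|X-b|/d$.
Let $\varepsilon$ be the sign of $X^i-b^i$, with ties broken at random so that $\EE\varepsilon=0$.
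Then $v=\EE[\varepsilon X]$ satisfies $|v|\ge\EE|X-b|/d$.
In the same way, let $\varepsilon'$ be the sign of $v\cdot Y-t$, where $t$ is a median of $v\cdot Y$.
Couple $X$ and $Y$ so that $\varepsilon=\varepsilon'$ and they are independent given this sign. Then
\[
\EE[X\cdot Y]=v\cdot\EE[\varepsilon'Y]=\EE|v\cdot Y-t|\ge\frac cd\,\EE|X-b|.
\]
Using $\EE|Y|^2\le d$ and the Gibbs variational principle, we obtain
\[
\tfrac12W_2^2(\rho,\nu_r)\le\frac d2+D(\rho\|\nu_r)+\log\int e^{|y|^2/2-(c/d)|y-b|}\,d\nu_r(y).
\]
On the unit cube centered at $z$, we have $|y|^2/2\le z\cdot y-|z|^2/2+d/8$.
So the integral of $e^{|y|^2/2}$ over this cube with respect to $\nu_r$ is at most $e^{d/8}$.
Summing over $z\in b+\mathbb Z^d$ bounds the last integral in terms of $d$ and $c$ alone.
\end{proof}

Next we show that perturbing one summand by a square-integrable density acts on the sum almost as a translation.

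\begin{lemma}\label{lem:smooth}
If $\alpha=(1+u)\mu$ is a probability measure with $u\in L^2(\mu)$, then for all $r\ge1$,
\[
\oW(\alpha*\mu^{*(r-1)},\mu^{*r})\le\frac{2(\sqrt\kappa+|m(\alpha)|)}{\sqrt r}\,\|u\|_{L^2(\mu)}.
\]
\end{lemma}

\begin{proof}
Write $m=m(\alpha)$.
Since $C_P(\mu)\le\kappa$, the functional $\nabla\varphi\mapsto\int u\varphi\,d\mu$, defined for smooth Lipschitz $\varphi$, has norm at most $\sqrt\kappa\|u\|_2$ on a subspace of $L^2(\mu;\R^d)$.
Hence there is a vector field $F$ with
\[
\int u\varphi\,d\mu=\int F\cdot\nabla\varphi\,d\mu,\qquad\|F\|_2\le\sqrt\kappa\|u\|_2.
\]
Linear test functions give $\int F\,d\mu=m$.

Let $T=Y_1+\dots+Y_r$ with $Y_i\sim\mu$ independent.
Put $\tilde u(T)=\EE[u(Y_1)|T]$ and $\tilde F(T)=\EE[F(Y_1)|T]$.
By symmetry $\tilde F(T)=\EE[r^{-1}\sum_iF(Y_i)|T]$, and likewise for $\tilde u$. Thus
\[
\|\tilde u\|_{L^2(\mu^{*r})}\le\|u\|_2/\sqrt r,\qquad\|\tilde F-m\|_{L^2(\mu^{*r})}\le\|F\|_2/\sqrt r.
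\]
The curve $\eta_t=(1+t\tilde u)\mu^{*r}$, $0\le t\le1$, joins $\mu^{*r}$ to $\alpha*\mu^{*(r-1)}$ and satisfies
$\frac d{dt}\int\varphi\,d\eta_t=\int\tilde F\cdot\nabla\varphi\,d\mu^{*r}$.
In other words, it solves the continuity equation with velocity $\tilde F/(1+t\tilde u)$.
Translating $\eta_t$ by $-tm$ centers it and subtracts $m$ from the velocity.
The $W_2$ length of such a curve is at most the time integral of the $L^2$ norm of its velocity \cite[Theorem 8.3.1]{AGS}.
As $1+t\tilde u\ge1-t$,
\[
\oW(\eta_1,\eta_0)\le\int_0^1\frac{\|\tilde F-m-t\tilde u\,m\|_{L^2(\mu^{*r})}}{\sqrt{1-t}}\,dt,
\]
and the claim follows.
\end{proof}

The key step extends this to densities with finite entropy.
The large values of the density are paid for by the slack $s$ in the second inequality of \eqref{eq:gibbs}.

\begin{lemma}\label{lem:key}
There is $K_1=K_1(\kappa)\ge\kappa$ with the following property.
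Let $h=D(\alpha\|\mu)\le\frac12$ and $s=h-|m(\alpha)|^2/2$.
For every $r\ge1$, every $L\ge e^4$ and every $\eta$ with a finite second moment,
\[
\oW^2(\alpha*\mu^{*(r-1)},\eta)\le\Big(\oW(\mu^{*r},\eta)+\sqrt{K_1Lh/r}\Big)^2+K_1\Big(s+\frac hL\Big).
\]
\end{lemma}

\begin{proof}
In this proof $C$ denotes universal constants.
Write $g=d\alpha/d\mu$, $m=m(\alpha)$ and $\Phi(t)=t\log t-t+1$.
Then $h=\int\Phi(g)\,d\mu$, $0\le s\le h$ and $|m|^2\le2h\le1$.

\emph{Step 1: the large values of $g$.}
We claim that
\begin{equation}\label{eq:heavy}
\cE:=\int_{\{g>L\}}g\log g\,d\mu\le C(s+h/L).
\end{equation}
Let $q(x)=e^{m\cdot x-\Lambda_\mu(m)}\le e^{m\cdot x}$ and $p=g/q$. Then
\[
\int q\,\Phi(p)\,d\mu=D(\alpha\|q\mu)=h-|m|^2+\Lambda_\mu(m)\le s.
\]
Where $g>L$ and $p\ge q$, we have $p\ge\sqrt g\ge e^2$, and so $g\log g\le2qp\log p\le4q\Phi(p)$.
Where $g>L$ and $p<q$, we have $q^2>g>L$ and $m\cdot x>2$, and so
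\[
g\log g\le g^3/L\le(m\cdot x)^2e^{6m\cdot x}/L.
\]
By the Cauchy--Schwarz inequality and $\sigma^2(\mu)=1$, the last function has integral at most $C|m|^2/L$.
This proves \eqref{eq:heavy}.

\emph{Step 2: splitting $\alpha$.}
Let $w=\int(g-L)_+\,d\mu$.
Then $w\le\cE$, and $w\le h\le\frac12$ because $\Phi(t)\ge t$ for $t\ge e^2$.
Define the probability measures
\[
\alpha^\flat=\frac{\min(g,L)}{1-w}\,\mu,\qquad\alpha'=(1-w)\mu+(g-L)_+\,\mu,
\]
and note that $\alpha=(1-w)\alpha^\flat+(g-L)_+\,\mu$.
The density of $\alpha'$ equals $1-w$ on $\{g\le L\}$ and lies in $[1-w,g]$ elsewhere.
Convexity of $\Phi$ gives
\begin{equation}\label{eq:prime}
D(\alpha'\|\mu)\le\Phi(1-w)+\cE\le2\cE.
\end{equation}
Since $\Phi(t)\ge(\min(t,L)-1)^2/(2L)$, the density of $\alpha^\flat$ has variance at most $8Lh$ under $\mu$.
Its mean $m^\flat=m(\alpha^\flat)$ satisfies $|m^\flat|\le4$.
Indeed, $\alpha^\flat\le2\alpha$, and for unit vectors $\theta$ we have $\int|\theta\cdot x|\,d\alpha\le h+\log\int e^{|\theta\cdot x|}d\mu\le2$.
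Lemma~\ref{lem:smooth} now yields
\begin{equation}\label{eq:flat}
y^2:=\oW^2(\alpha^\flat*\mu^{*(r-1)},\mu^{*r})\le C\kappa Lh/r.
\end{equation}

\emph{Step 3: the coupling.}
Let $(T,U)$ be an optimal coupling of $\mu^{*r}$ and $\eta$.
Put $Z=T-U$ and $V=\sqrt{\Var Z}=\oW(\mu^{*r},\eta)$.
Given $(T,U)$, draw $Y_1,\dots,Y_r$ from the law of $r$ independent $\mu$-distributed vectors conditioned to have sum $T$.
Then the $Y_i$ are independent with law $\mu$, and the pairs $(Y_i,Z)$ are identically distributed.
The vectors $\EE[Z|Y_i]-\EE Z$ are the projections of $Z$ onto mutually orthogonal subspaces, so
\begin{equation}\label{eq:dks}
\Var\EE[Z|Y_1]\le V^2/r.
\end{equation}

Using only $Y_1$ and independent randomness, draw $Y'\sim\alpha'$ optimally coupled to $Y_1$, and then a label $J\in\{0,1\}$ such that $\mathbb P(J=1,Y'\in\cdot)=(1-w)\mu$.
Given $J=1$, the sum $Y'+Y_2+\dots+Y_r$ has law $\mu^{*r}$.
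On this event, move it optimally to the law $\alpha^\flat*\mu^{*(r-1)}$, and write the displacement as $m^\flat+\zeta$.
Put $\zeta=0$ when $J=0$.
With $\xi=Y'-Y_1+Jm^\flat$, we have
\[
T+\xi+\zeta\sim\alpha*\mu^{*(r-1)},\qquad\EE|\zeta|^2\le y^2.
\]
By \eqref{eq:prime} and \eqref{eq:heavy},
\[
x^2:=\Var\xi\le2W_2^2(\alpha',\mu)+32w\le C\kappa(s+h/L).
\]
Since $Z$ and $\xi$ are independent given $Y_1$, inequality \eqref{eq:dks} gives
\[
\Var(Z+\xi)\le V^2+2Vx/\sqrt r+x^2\le A^2+x^2,\qquad A:=V+x/\sqrt r.
\]
Consequently
\[
\Var(Z+\xi+\zeta)\le\big(\sqrt{A^2+x^2}+y\big)^2\le(A+y)^2+x^2+2xy\le(A+2y)^2+2x^2.
\]
Finally, $x/\sqrt r+2y\le\sqrt{C\kappa Lh/r}$ by \eqref{eq:flat} and $s\le h$.
The lemma follows with $K_1=C\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound was noted in the introduction.
Assume first that $k=1$ and that $\mu$ is not a point mass.
Center $\mu$, restrict to the span of its support, and rescale so that $\sigma^2(\mu)=1$.
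All three lemmas then apply.

Put $B=121K_1$.
For $n<B^2$, inequality \eqref{eq:harmonic} gives $C_T(\mu^{*n})\le n+\kappa(1+2\log B)$.
So fix $n\ge B^2$ and define
\[
\epsilon_j=\frac B{\sqrt{nj}}\le1,\qquad a_0=2K_1,\qquad a_j=a_{j-1}+1+\epsilon_j,\qquad t=a_n+K_0.
\]
Then $a_j\ge j$ and $t\le n+2K_1+2B+K_0$.
It suffices to prove $C_T(\mu^{*n})\le t$.

We use a cost that charges the centered part of a displacement twice:
\[
\Delta(\alpha,\eta)=|m(\alpha)-m(\eta)|^2+2\oW^2(\alpha,\eta).
\]
We prove by downward induction on $j\in\{0,\dots,n\}$ that, for all $\rho$ and $\eta$ with finite second moments,
\begin{equation}\label{eq:ind}
\frac{W_2^2(\rho,\eta)}{t}\le\frac{\Delta(\mu^{*(n-j)},\eta)}{a_j}+2D(\rho\|\mu^{*(n-j)}).
\end{equation}
The case $j=0$, $\eta=\mu^{*n}$ is the desired conclusion.
The case $j=n$ holds because $\mu^{*0}=\delta_0$, $W_2^2\le\Delta$ and $t\ge a_n$.

Assume \eqref{eq:ind} for some $j\ge1$.
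Put $r=n-j+1$, and let $D=D(\rho\|\mu^{*r})<\infty$.
If $D\ge r/2$, Lemma~\ref{lem:defect} gives $W_2^2(\rho,\mu^{*r})\le2(r+K_0)D$.
Since $t\ge a_{j-1}+r+K_0$, the triangle inequality and \eqref{eq:cs} prove \eqref{eq:ind} for $j-1$.

Suppose now that $D<r/2$.
Let $\alpha$ be the first marginal of the lift of $\rho$ to $(\R^d)^r$.
Let $\rho_x$ be the conditional law of the sum of the other coordinates, given that the first equals $x$.
Put $h=D(\alpha\|\mu)$ and $m=m(\alpha)$.
The lift is exchangeable, so superadditivity of relative entropy gives $h\le D/r\le\frac12$.
The chain rule and data processing give
\begin{equation}\label{eq:chain}
h+\int D(\rho_x\|\mu^{*(r-1)})\,d\alpha(x)\le D.
\end{equation}
We will construct $X\sim\alpha$, $T'\sim\mu^{*(r-1)}$, $U\sim\eta$ and a $\sigma$-field $\cG$, such that $X$ is $\cG$-measurable, $T'$ is independent of $\cG$, and $Z'=X+T'-U$ satisfies
\begin{equation}\label{eq:step}
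\frac{M}{a_j}\le\frac{\Delta(\mu^{*r},\eta)}{a_{j-1}}+2h,
\qquad M:=\EE\big|\EE[Z'|\cG]\big|^2+2\EE\Var(Z'|\cG).
\end{equation}
This is enough.
Indeed, let $\eta_\cG$ be the conditional law of $U-X$ given $\cG$.
Then $\EE\Delta(\mu^{*(r-1)},\eta_\cG)\le M$.
Also $\rho=\EE[\delta_X*\rho_X]$ and $\eta=\EE[\delta_X*\eta_\cG]$, so $W_2^2(\rho,\eta)\le\EE W_2^2(\rho_X,\eta_\cG)$.
Apply \eqref{eq:ind} to $(\rho_X,\eta_\cG)$, take expectations, and use \eqref{eq:step} and \eqref{eq:chain}.
The result is \eqref{eq:ind} for $j-1$.

\emph{Early steps: $j\le n/2$.}
Take $X$ and $T'$ independent, couple $U$ optimally with $X+T'$, and let $\cG$ be generated by $X$.
The variance decomposition gives
\[
M\le|\EE Z'|^2+2\Var Z'=\Delta(\alpha*\mu^{*(r-1)},\eta).
\]
Apply Lemma~\ref{lem:key} with $L=60\sqrt{n/j}$, and apply \eqref{eq:cs} to both terms of $\Delta$.
Since $|m|^2=2h-2s$ and $1+\epsilon_j\le2$,
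\[
\frac M{a_j}-\frac{\Delta(\mu^{*r},\eta)}{a_{j-1}}
\le\frac1{1+\epsilon_j}\left(2h-2s+\frac{2K_1Lh}r+\frac{4K_1}{a_j}\Big(s+\frac hL\Big)\right).
\]
The coefficient of $s$ is nonpositive because $a_j\ge2K_1$.
Since $r\ge n/2$ and $a_j\ge j$, we also have $K_1L/r+2K_1/(a_jL)\le\epsilon_j$.
The right side is therefore at most $2h$.

\emph{Late steps: $j>n/2$.}
Take $Y\sim\mu$ and $T'$ independent, couple $U$ optimally with $Y+T'$, and put $Z=Y+T'-U$.
Using only $Y$ and independent randomness, draw $X\sim\alpha$ optimally coupled to $Y$.
Let $\cG$ be generated by $(X,Y)$, and put $N=\EE[Z|\cG]$. Then
\begin{align*}
M&=|\EE Z+m|^2+\Var(N+X-Y)+2(\Var Z-\Var N)\\
&\le|\EE Z+m|^2+2\Var Z+2\Var(X-Y).
\end{align*}
Since $|m|^2\le2h$ and $\Var(X-Y)\le2\kappa h$, inequality \eqref{eq:cs} gives
\[
\frac M{a_j}-\frac{\Delta(\mu^{*r},\eta)}{a_{j-1}}\le2h\Big(\frac1{1+\epsilon_j}+\frac{2\kappa}{j}\Big).
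\]
This is at most $2h$, because $4\kappa/j\le\epsilon_j\le1$.
We have proved \eqref{eq:step}, and with it the theorem for $k=1$.

For general $k$, write $n=qk+l$ with $q\ge1$ and $0\le l<k$.
Let $D=D(\rho\|\mu^{*n})<\infty$ and lift $\rho$ to $\mu^{*l}\times\mu^{*qk}$.
Let $\alpha$ be the first marginal, and put $h=D(\alpha\|\mu^{*l})$.
Transporting the second coordinate given the first yields
\[
W_2^2(\rho,\alpha*\mu^{*qk})\le2C_T(\mu^{*qk})(D-h).
\]
Convolution contracts both $W_2$ and relative entropy, so
\[
W_2^2(\alpha*\mu^{*qk},\mu^{*n})\le W_2^2(\alpha*\mu^{*(k-l)},\mu^{*k})\le2C_T(\mu^{*k})\,h.
\]
By \eqref{eq:cs}, $C_T(\mu^{*n})\le C_T(\mu^{*qk})+C_T(\mu^{*k})$.
The case already proved, applied to $\mu^{*k}$, bounds this by $n\sigma^2(\mu)+O(1)$.
\end{proof}

\subsection{Sharpness of the rates}

We use the fact that an $L$-Lipschitz image of a standard Gaussian measure has $C_T\le L^2$.

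\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Let $G$ be standard Gaussian and let $U$ be independent and uniform on $[-\sqrt3,\sqrt3]$.
Define $\chi>0$ by $\chi(x)^2=1+\frac12(\cos x-e^{-1/2})$, and let $\mu$ be the law of $(G,\chi(G)U)$.
This is a Lipschitz image of a Gaussian measure.
We have $\chi^2\le6/5$ and
\[
\EE\chi(G+\theta)^2=1-\tfrac12e^{-1/2}(1-\cos\theta)\le1.
\]
In particular, $\mu$ is isotropic.
Moreover $\EE U^{2k}=3^k/(2k+1)$, and $(18/5)^k\le(2k+1)!!$ for $k\ge2$.
So for each $\theta$, the even moments of the symmetric variable $\chi(G+\theta)U$ are at most those of $G$. Hence
\[
\EE e^{\theta_1G+\theta_2\chi(G)U}=e^{\theta_1^2/2}\,\EE e^{\theta_2\chi(G+\theta_1)U}\le e^{(\theta_1^2+\theta_2^2)/2}.
\]
Let $\alpha$ be the law of $(G+\pi,\chi(G+\pi)U)$.
Then $D(\alpha^{*n}\|\mu^{*n})\le n\pi^2/2$, and the second coordinate under $\alpha$ has variance $v=1-e^{-1/2}$.
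Comparing means in the first coordinate and standard deviations in the second gives
\[
W_2^2(\alpha^{*n},\mu^{*n})\ge n^2\pi^2+n(1-\sqrt v)^2.
\]
As $(1-\sqrt v)^2/\pi^2>1/100$, part (i) follows.

(ii) Fix $n$, let $k$ be a large integer, and put $R=\sqrt k$.
Let $\Pi$ be the nearest-point projection onto the centered ball of radius $2R$ in $\R^k$, and let $\chi(x)=\min(1,2x_+/R)$.
Let $\mu$ be the image of the standard Gaussian measure on $\R\times\R^k$ under
\[
F(x,z)=(x,\chi(x)\Pi(z)).
\]
This map is $\sqrt{18}$-Lipschitz, so $C_T(\mu)\le18$.
Given $x$, the second component is an odd $1$-Lipschitz function of $z$.
Conditioning on $x$ therefore shows $\sigma^2(\mu)\le1$, and the first coordinate gives equality.

Let $P$ be the law of $(R+G_i,\Theta+G_i')_{i\le n}$, where $G_i\in\R$ and $\Theta,G'_i\in\R^k$ are independent standard Gaussians.
Its entropy relative to the standard Gaussian measure is
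\[
\frac{nk}2+\frac k2\big(n-\log(n+1)\big).
\]
This bounds $D(\rho\|\mu^{*n})$, where $\rho$ is the law of $\sum_iF(R+G_i,\Theta+G'_i)$.

The first coordinate has mean $nR$ under $\rho$ and mean zero under $\mu^{*n}$.
With probability tending to one as $k\to\infty$, the map $F$ fixes all $n$ points $(R+G_i,\Theta+G_i')$.
By uniform integrability of $|\Theta+G_i'|^2/k$, the second component has second moment $k(n^2+n+o(1))$ under $\rho$.
Under $\mu^{*n}$ its second moment is at most $4n$.
Thus $W_2^2(\rho,\mu^{*n})\ge k(2n^2+n+o(1))$, and
\[
\liminf_{k\to\infty}C_T(\nu_n)\ge\frac{2n+1}{2n-\log(n+1)}>1+\frac{H_n}{2n}.\qedhere
\]
\end{proof}

\subsection{Failure of monotonicity}

We first build a measure on the line for which translations by multiples of $2\pi$ are extremal in Talagrand's inequality, while other displacements leave a remainder.

\begin{lemma}\label{lem:periodic}
Let $\tau$ be the probability measure on $\R$ with density proportional to $e^{-x^2/2+\epsilon\cos x}$.
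If $\epsilon>0$ is small enough, there is $c>0$ such that, for every $\rho\in\cP(\R)$,
\[
\inf_{X\sim\rho,\,Y\sim\tau}\EE\Big[(X-Y)^2+c\sin^2\frac{X-Y}2\Big]\le2D(\rho\|\tau).
\]
\end{lemma}

\begin{proof}
By approximation and lower semicontinuity of the transport cost, we may assume that $d\rho/d\tau$ is continuous, bounded, and bounded away from zero.
The increasing map $x\mapsto x+u(x)$ from $\tau$ to $\rho$ is then $C^1$, and $u$ is bounded.
A change of variables and an integration by parts, as in \cite{Tal}, give
\begin{equation}\label{eq:deficit}
D(\rho\|\tau)-\frac12\int u^2\,d\tau=\epsilon\int\Psi(x,u(x))\,d\tau+\int\big(u'-\log(1+u')\big)\,d\tau,
\end{equation}
where $\Psi(x,u)=\cos x-\cos(x+u)-u\sin x$.

Put $b=u(0)$, $v=u-b$, $\delta=|\sin(b/2)|$ and $N(t)=\min(t^2,|t|)$.
Since $\tau$ is even, $\int\Psi(x,b)\,d\tau=2\delta^2\int\cos x\,d\tau\ge\delta^2$ for small $\epsilon$.
Also $|\partial_u\Psi(x,b+t)|\le2\delta+\min(|t|,2)$, which gives
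\[
|\Psi(x,u)-\Psi(x,b)|\le2\delta|v|+2N(v)\le\delta^2/2+4N(v).
\]
As $t-\log(1+t)\ge N(t)/4$, the right side of \eqref{eq:deficit} is at least
\begin{equation}\label{eq:deficit2}
\frac{\epsilon\delta^2}2-4\epsilon\int N(v)\,d\tau+\frac14\int N(v')\,d\tau.
\end{equation}

We compare the two integrals by an argument of Bobkov and Houdr\'e \cite{BH}.
For $x\ge0$, the tail $\tau([x,\infty))$ is at most a constant $C$ times the density at $x$, uniformly in $\epsilon\le1$.
Hence $\int\psi\,d\tau\le C\int|\psi'|\,d\tau$ whenever $\psi(0)=0$.
Take $\psi=N(v)$, for which
\[
|\psi'|\le2\min(|v|,1)|v'|\le2\beta N(v)+2\beta^{-1}N(v'),\qquad0<\beta\le1.
\]
Choosing $\beta$ small gives $\int N(v)\,d\tau\le C'\int N(v')\,d\tau$, with $C'$ universal.
For small $\epsilon$, the quantity \eqref{eq:deficit2} is therefore at least $\frac\epsilon2(\delta^2+\int N(v)\,d\tau)$.
Since $\sin^2(u/2)\le2\delta^2+2N(v)$, the lemma follows.
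\end{proof}

\begin{remark}\label{rem:gap}
We have $\Lambda_\tau(\theta)=\theta^2/2+p(\theta)$, with $p$ periodic and nonconstant.
So for $\mu=\tau$, the lemma and \eqref{eq:harmonic} give $C_T(\nu_n)=\sigma^2(\tau)=1$ for all $n$.
Exponential test functions, however, give
\[
\inf_nC_{LS}(\nu_n)\ge\sup_{\theta\ne0}\frac{2(\theta\Lambda_\tau'(\theta)-\Lambda_\tau(\theta))}{\theta^2}>1.
\]
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:nonmono}]
Fix $n\ge2$ and $\tau$ as in Lemma~\ref{lem:periodic}.
Let $\gamma_t$ be the $N(0,t)$ density.
For a large parameter $\omega$, define probability densities
\[
q_\phi(w)=\gamma_1(w)\,\frac{1+\frac12\cos(\omega w-\phi)}{1+\frac12e^{-\omega^2/2}\cos\phi}.
\]
Let $\mu$ be the law of $(X,\lambda W)$, where $X\sim\tau$, the conditional density of $W$ is $q_{X/n}$, and $\lambda>0$ will be small.
Its density relative to a Gaussian measure is bounded above and away from zero.
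Constants $C$ below may depend on $n$, but not on $\omega$ or $\lambda$.

\emph{Upper bound for $n$ summands.}
For $k\in\{-1,0,1\}^n$ with average $\bar k$, the convolution of the functions $\gamma_1(w)e^{i\omega k_jw}$ equals
\[
\gamma_n(w)\,e^{i\omega\bar kw}\exp\Big(-\frac{\omega^2}2\sum_j(k_j-\bar k)^2\Big).
\]
The last factor is at most $e^{-\omega^2/4}$ unless $k$ is constant.
So for $x\in\R^n$ with average $\bar x$, the density $Q_x=q_{x_1/n}*\dots*q_{x_n/n}$ has the form
\[
Q_x(w)=\gamma_n(w)\big(1+2\cdot4^{-n}\cos(\omega w-\bar x)+E_x(w)\big),\qquad|E_x|+|\nabla_xE_x|\le Ce^{-\omega^2/4}.
\]
For large $\omega$ we have $\frac12\le Q_x/\gamma_n\le2$.
The Holley--Stroock perturbation lemma \cite{HS} and \eqref{eq:order} then give $C_T(Q_x)\le4n$.
Bounding relative entropy by the $\chi^2$ divergence, we get
\begin{equation}\label{eq:phase}
W_2^2(Q_x,Q_y)\le C\Big(\sin^2\frac{\bar x-\bar y}2+e^{-\omega^2/2}|x-y|^2\Big).
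\end{equation}

The measure $\mu^{*n}$ is the image of $\tau^{\otimes n}(dx)Q_x(w)\,dw$ under $(x,w)\mapsto(\sum_jx_j,\lambda w)$.
Let $D(\rho\|\mu^{*n})<\infty$, and lift $\rho$ through this map.
Write $D(\rho\|\mu^{*n})=D_1+D_2$, where $D_1$ is the relative entropy of the $x$-marginal.
The sequential coupling and Lemma~\ref{lem:periodic} couple this marginal with $y\sim\tau^{\otimes n}$ so that $u=x-y$ satisfies
\[
\EE\Big[|u|^2+c\sum_j\sin^2(u_j/2)\Big]\le2D_1.
\]
Given $(x,y)$, transport the conditional law of $w$ to $Q_x$, and then $Q_x$ to $Q_y$.
By \eqref{eq:phase},
\[
W_2^2(\rho,\mu^{*n})\le n^2\EE\bar u^2+C\lambda^2\Big(D_2+\EE\sin^2(\bar u/2)+e^{-\omega^2/2}D_1\Big).
\]
Now $n^2\bar u^2=n|u|^2-n\sum_j(u_j-\bar u)^2$ and $\sin^2(\bar u/2)\le2\sin^2(u_1/2)+(u_1-\bar u)^2$.
So we can fix $\lambda$ small, independently of $\omega$, such that the right side is at most $2n(D_1+D_2)+Ce^{-\omega^2/2}D_1$.
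Thus
\begin{equation}\label{eq:upper}
C_T(\nu_n)\le1+Ce^{-\omega^2/2}.
\end{equation}

\emph{Lower bound for $n+1$ summands.}
Define $\alpha$ in the same way as $\mu$, with $X$ replaced by $X+2\pi$.
By periodicity, $D(\alpha\|\mu)=2\pi^2$.
As $\omega\to\infty$, we have $\int e^{i\omega w}q_\phi(w)\,dw\to e^{i\phi}/4$ uniformly in $\phi$.
Put $\beta=\frac14\EE\cos(X/n)$, which is positive because $\EE X^2\le C_T(\tau)\le1$.

The integrals of $(z_1,z_2)\mapsto e^{i\omega z_2/\lambda}$ with respect to $\mu^{*(n+1)}$ and $\alpha^{*(n+1)}$ converge to $\beta^{n+1}$ and $\beta^{n+1}e^{2\pi i/n}$, respectively.
These limits differ because $n\ge2$.
The integrand is $(\omega/\lambda)$-Lipschitz, so for large $\omega$ the second marginals are at $W_2$ distance at least $c'/\omega$, with $c'>0$ independent of $\omega$.
The means of the first marginals differ by $2\pi(n+1)$. Therefore
\[
C_T(\nu_{n+1})\ge\frac{4\pi^2(n+1)^2+(c'/\omega)^2}{4\pi^2(n+1)^2}.
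\]
For large $\omega$, this exceeds the bound \eqref{eq:upper}.
\end{proof}

\end{document}
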